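\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Hess}{Hess}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\B}{\mathcal B}
\newcommand{\W}{\mathcal W}
\newcommand{\OO}{\mathcal O}
\newcommand{\tS}{\tilde S}
\newcommand{\tM}{\tilde M}

\begin{document}

\title{On the geodesic convexity of height functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The domain of convexity of a height function on a compact submanifold of Euclidean space is the set where its Hessian is positive definite. We prove that all these domains are geodesically convex if and only if the submanifold is a product of extrinsically symmetric spaces and centrally symmetric plane ovals. Dimension and codimension are arbitrary, and no homogeneity is assumed. On extrinsically symmetric spaces we also show that the least eigenvalue of the Hessian is concave on each domain, and we determine the largest domains. Quadratic functions on the sphere, block Rayleigh quotients and Procrustes functions are special cases.
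\end{abstract}

\section{Introduction}

This paper is about the sets on which a linear function, restricted to a compact submanifold $M\subset\R^d$, is geodesically convex. Such restrictions $h_a(p)=\lng a,p\rng$ are called height functions. They include the block Rayleigh quotient on a Grassmannian, the Procrustes function on a rotation group or a Stiefel manifold, and the Brockett function on a flag manifold. They also include the quadratic functions on the sphere, because $\lng Ax,x\rng=\tr(Axx^T)$ is a height function of the Veronese manifold $\{xx^T:\|x\|=1\}$.

Ferreira and N\'emeth \cite{FN} asked which quadratic functions are convex on a given spherically convex set. They answered the question for two sets. On the positive orthant of $\R^n$, $n\ge3$, only the constants are convex, while on the Lorentz cone there is a family of nonconstant examples. Later work treats quasi-convexity \cite{FNX}, hyperbolic space \cite{FNZ} and non-homogeneous quadratic functions \cite{BN}. On Grassmannians, Alimisis and Vandereycken \cite{AV} proved that the block Rayleigh quotient is convex on a neighbourhood of its minimizer whose radius is of the order of the square root of the eigengap.

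Behind these results lies the set
\[
\Omega_a:=\{p\in M:\ \Hess h_a(p)\text{ is positive definite}\},
\]
which we call the \emph{domain of convexity} of $h_a$. It has no evident reason to be convex. When it is, there is a single largest convex set on which the Hessian is positive definite, and positivity on a convex hull can be tested on the generating points alone. Our goal is to find all manifolds on which this always happens. The answer is Theorem~\ref{th:main}:
\begin{quote}\it
All the sets $\Omega_a$ are geodesically convex if and only if $M$ is a product of extrinsically symmetric spaces and centrally symmetric plane ovals.
\end{quote}
A submanifold is extrinsically symmetric if it is invariant under the reflection in each of its normal spaces. Ferus \cite{Ferus} showed that the compact ones are the standardly embedded symmetric $R$-spaces. Among them are the spheres, the real, complex and quaternionic Grassmannians, the groups $SO(n)$, $U(n)$, $Sp(n)$, and the Hermitian symmetric spaces of compact type. On all of them we prove more: the least eigenvalue of the Hessian is concave on $\Omega_a$, and each $\Omega_a$ lies in an explicit ``cube'', which for the sphere is the Lorentz cone.

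The ``only if'' part is the harder one, since it has to produce a transitive group from an assumption about convex sets. For an ovaloid the sets $\Omega_a$ are the shadows, whose relation to the shape of a surface is a classical subject; see \cite{Ghomi,DJR}. We know of no earlier result of this kind in higher codimension. The known characterizations of extrinsic symmetry start from a parallel second fundamental form \cite{Ferus,Str} or from totally geodesic Clifford tori \cite{EHQ}. Both directions of our proof rest on the cone of normal vectors with positive semidefinite shape operator, and on two notions that are prominent in \cite{FN}, superduality and the Z-property.

Section~\ref{sec:not} fixes the notation and states the results that we quote. Section~\ref{sec:sym} treats extrinsically symmetric spaces. Section~\ref{sec:gen} derives general properties of submanifolds whose domains of convexity are convex, and Section~\ref{sec:char} classifies these submanifolds. Section~\ref{sec:quad} returns to quadratic functions, and Section~\ref{sec:fin} lists some open questions.

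\section{Notations and basic results}\label{sec:not}

Throughout, $M$ is a compact connected smooth manifold of positive dimension without boundary, and $f:M\to\R^d$ is a smooth immersion. We give $M$ the induced metric and put $h_a:=\lng a,f\rng$. The tangent and normal spaces $T_pM$ and $N_pM$ are regarded as subspaces of $\R^d$, and $a=a^\top+a^\perp$ is the corresponding decomposition. We write $S\succeq0$ and $S\succ0$ for positive semidefinite and positive definite operators. We say that $M$ has \emph{property} (C) if
\begin{quote}
for every $a\in\R^d$, any two points of $\Omega_a$ are joined by at least one minimal geodesic of $M$ that is contained in $\Omega_a$.
\end{quote}

For the basic theory of submanifolds see \cite{BCO}. The second fundamental form is denoted by $\alpha$. For $\xi\in N_pM$ define the shape operator $S_\xi$ and the trilinear form $c_\xi$ by
\[
\lng S_\xi u,v\rng=\lng\alpha(u,v),\xi\rng,\qquad c_\xi(u,v,w)=\lng(\nabla_u\alpha)(v,w),\xi\rng .
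\]
By the Codazzi equation $c_\xi$ is symmetric. The derivative in $\R^d$ of a normal field $\xi$ is $-S_\xi u+\nabla^\perp_u\xi$ (the Weingarten formula). The Gauss and Ricci equations are
\begin{align}
\lng R(u,v)v,u\rng&=\lng\alpha(u,u),\alpha(v,v)\rng-\|\alpha(u,v)\|^2,\label{eq:gauss}\\
\lng R^\perp(u,v)\xi,\zeta\rng&=\lng[S_\xi,S_\zeta]u,v\rng.\label{eq:ricci}
\end{align}
Normal vectors are always transported by the normal connection. Recall that $R(u,v)\oplus R^\perp(u,v)$ lies in the Lie algebra of the holonomy group of $TM\oplus NM$.

The gradient of $h_a$ is $a^\top$ and its Hessian is $S_{a^\perp}$. Along a geodesic $\gamma$, the covariant derivatives of $w=a^\top$ and $\zeta=a^\perp$ satisfy
\begin{equation}\label{eq:ode}
w'=S_\zeta\gamma',\qquad \zeta'=-\alpha(\gamma',w),\qquad
\zeta''=-(\nabla_{\gamma'}\alpha)(\gamma',w)-\alpha(\gamma',S_\zeta\gamma').
\end{equation}
Our main tools are the convex cones
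\[
\K_p:=\{\xi\in N_pM:S_\xi\succeq0\},\qquad \K_p^+:=\{\xi\in N_pM:S_\xi\succ0\}.
\]
If $\K_p^+\neq\emptyset$, then it is the interior of $\K_p$ in $N_pM$ and is dense in $\K_p$. The dual cone $\K_p^*\subset N_pM$ is the closed convex cone generated by the vectors $\alpha(u,u)$. As in \cite{FN}, a cone $\K$ is \emph{superdual} if $\K^*\subset\K$, and an operator $L$ has the \emph{$\K$-Z-property} if $\lng L\xi,\nu\rng\le0$ whenever $\xi\in\K$, $\nu\in\K^*$ and $\xi\perp\nu$.

An embedded submanifold is \emph{extrinsically symmetric} if it is invariant under the reflections in its affine normal spaces. An \emph{oval} is a smooth simple closed plane curve with nowhere vanishing curvature. The factors of a \emph{product} of submanifolds lie in mutually orthogonal subspaces. We quote the following facts.

\begin{proposition}\label{pr:known}
Let $M\subset\R^d$ be compact, connected and embedded. Then $M$ is extrinsically symmetric if and only if $\nabla\alpha=0$ {\rm\cite{Ferus,Str}}. In this case:
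\begin{itemize}
\item[(i)] After a translation, $M$ is a product $M_1\times\dots\times M_k\subset V_1\oplus\dots\oplus V_k$, where $M_i$ is an extrinsically symmetric orbit of a compact connected group acting orthogonally and irreducibly on $V_i$ {\rm\cite{Ferus,EH}}.
\item[(ii)] Every geodesic lies in a totally geodesic submanifold of $M$ which is a product of round circles {\rm\cite[Theorem 2.5]{EHQ}}; see also {\rm\cite{Loos}}.
\end{itemize}
\end{proposition}

The next lemma is needed only in the last step of the classification.

\begin{lemma}\label{lem:sphere}
Let $M\subset V$ be one of the factors in item (i). If the shape operators at some point $p$ have a common eigenvector, then $M$ is a round hypersphere of $V$.
\end{lemma}
\begin{proof}
There is $\beta\in N_pM$ such that $D:=\{u:S_\zeta u=\lng\beta,\zeta\rng u\text{ for all }\zeta\}$ is nonzero. Thus $\alpha(u,v)=\lng u,v\rng\beta$ for $u\in D$ and all $v$. There are only finitely many such pairs $(D,\beta)$ at each point, and parallel transport preserves $\alpha$. So $(D,\beta)$ extends near $p$ to a parallel subbundle and a parallel normal field. For $u\in D$ and $v\perp D$ the left side of \eqref{eq:gauss} therefore vanishes, which gives $S_\beta=0$ on $D^\perp$. It follows that derivatives in $V$ of sections of $D\oplus\R\beta$ remain in $D\oplus\R\beta$, so this subspace is constant near $p$. The group also permutes the finitely many pairs. Hence its elements near the identity, and so all its elements, preserve the subspace. By irreducibility $V=D\oplus\R\beta$, and $M$ is a compact totally umbilical hypersurface.
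\end{proof}

\section{Height functions on extrinsically symmetric spaces}\label{sec:sym}

In this section $M$ is extrinsically symmetric. By Proposition~\ref{pr:known} we may assume that it lies in a sphere centred at the origin. Then $p\mapsto-p$ is a parallel normal field with $S_{-p}=I$.

Let $v\in T_pM$. By item (ii) of Proposition~\ref{pr:known} there are mutually orthogonal vectors $X_1,\dots,X_r$, $\nu_1,\dots,\nu_r$, with $\|X_j\|=\|\nu_j\|>0$, such that $v=\sum_jt_jX_j$ and
\begin{equation}\label{eq:torus}
\exp_p\Big(\sum_js_jX_j\Big)=p+\sum_j\big(\sin s_j\,X_j+(1-\cos s_j)\,\nu_j\big),\qquad s\in\R^r.
\end{equation}
This torus is totally geodesic. So $\alpha(X_i,X_j)=\delta_{ij}\nu_j$, and along the torus the value of $\alpha$ on the $j$-th coordinate field is $\cos s_j\,\nu_j-\sin s_j\,X_j$. Differentiating this normal field gives $S_{\nu_j}X_i=\delta_{ij}X_j$. Define a positive semidefinite operator on $N_pM$ by
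\[
L_v\zeta:=\alpha(v,S_\zeta v),\qquad\text{so that}\qquad \lng L_v\zeta,\xi\rng=\lng S_\zeta v,S_\xi v\rng .
\]
The relations above give
\begin{equation}\label{eq:eig}
L_v\nu_j=t_j^2\nu_j,\qquad L_v\Big(p+\sum_j\nu_j\Big)=0 .
\end{equation}
Put $|v|_\infty:=\max_j|t_j|$. The next lemma shows that this number does not depend on the torus. Its last item uses the familiar link between the Z-property and positivity of the resolvent \cite{SV}.

\begin{lemma}\label{lem:Z}
The following statements hold:
\begin{itemize}
\item[(i)] The cone $\K_p$ is superdual.
\item[(ii)] If $\xi\in\K_p$, $\nu\in\K_p^*$ and $\xi\perp\nu$, then $S_\xi$ and $S_\nu$ commute. The operator $-L_v$ has the $\K_p$-Z-property.
\item[(iii)] The largest eigenvalue of $L_v$ is $|v|_\infty^2$, and $(\sigma I-L_v)^{-1}\K_p\subset\K_p$ for all $\sigma>|v|_\infty^2$.
\end{itemize}
\end{lemma}
\begin{proof}
A compact symmetric space has nonnegative curvature. So \eqref{eq:gauss} gives $\lng\alpha(u,u),\alpha(w,w)\rng\ge0$ for all $u,w$, which is item (i).

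The normal holonomy group preserves $\K_p$. Thus, for $\xi,\nu$ as in item (ii), the function $s\mapsto\lng e^{sR^\perp(u,w)}\xi,\nu\rng$ is nonnegative and vanishes at $0$. Its derivative at $0$ vanishes too, and \eqref{eq:ricci} gives $[S_\xi,S_\nu]=0$. Both operators are positive semidefinite, by item (i). Hence $\lng L_v\xi,\nu\rng=\lng S_\nu S_\xi v,v\rng\ge0$.

Let $\sigma_0$ be the largest eigenvalue of $L_v$, let $\sigma>\sigma_0$, and suppose that $(\sigma I-L_v)x\in\K_p$. Moreau's decomposition gives $x=\xi-\nu$ with $\xi,\nu$ as in item (ii). Then
\[
0\le\lng(\sigma I-L_v)x,\nu\rng=-\lng L_v\xi,\nu\rng-\lng(\sigma I-L_v)\nu,\nu\rng ,
\]
which forces $\nu=0$. So $(\sigma I-L_v)^{-1}$ preserves $\K_p$. By \eqref{eq:eig}, $\sigma_0\ge|v|_\infty^2$. Suppose the inequality is strict, and take an eigenvector $e$ for $\sigma_0$ so short that $-p\pm e\in\K_p$. Apply $(\sigma-\sigma_0)(\sigma I-L_v)^{-1}$ and let $\sigma\downarrow\sigma_0$. By \eqref{eq:eig} the image of $p$ tends to $0$, so $\pm e\in\K_p$. Then $S_e=0$ and $L_ve=0$, contradicting $\sigma_0>0$.
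\end{proof}

\begin{theorem}\label{th:concave}
Let $M$ be extrinsically symmetric, and let $\mu_a(p)$ be the least eigenvalue of $\Hess h_a(p)$. Any two points $p,q\in\Omega_a$ are joined by exactly one minimal geodesic. It is contained in $\Omega_a$, and $\mu_a$ is concave along it.
\end{theorem}
\begin{proof}
Let $\gamma:[0,1]\to M$ be a minimal geodesic from $p$ to $q$, and write $v=\gamma'(0)=\sum_jt_jX_j$ as above. Minimality within the torus gives $|t_j|\le\pi$. The Hessian of $h_a$ on the $j$-th coordinate field equals $\lng a,\nu_j\rng$ at $p$ and
\begin{equation}\label{eq:hessq}
\cos t_j\,\lng a,\nu_j\rng-\sin t_j\,\lng a,X_j\rng
\end{equation}
at $q$. Both numbers are positive, so $|t_j|\ne\pi$. Thus $|v|_\infty<\pi$.

The tangent and normal components of $q-p$ at $p$ are $w=\sum_j\sin t_j\,X_j$ and $\xi=\sum_j(1-\cos t_j)\nu_j$. Define $\psi:\R\to\R$ by $\psi(1-\cos t)=t/\sin t$ for $0<|t|<\pi$, and $\psi=1$ elsewhere. Since $S_\xi X_j=(1-\cos t_j)X_j$, we have $v=\psi(S_\xi)w$. So $v$ is determined by $p$ and $q$, which proves uniqueness.

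Identify the tangent and normal spaces along $\gamma$ by parallel transport. Then $\alpha$ is constant, and \eqref{eq:ode} becomes $\zeta''=-L_v\zeta$. Consequently
\[
\zeta(\tfrac12)=\Psi\,\frac{\zeta(0)+\zeta(1)}2,\qquad
\Psi:=\sec\Big(\frac{\sqrt{L_v}}2\Big)=\prod_{k=1}^\infty\Big(I-\frac{L_v}{(2k-1)^2\pi^2}\Big)^{-1}.
\]
By Lemma~\ref{lem:Z}, $\Psi$ is well defined and preserves $\K_p$. Put $\bar\mu=(\mu_a(p)+\mu_a(q))/2>0$. Then $(\zeta(0)+\zeta(1))/2=-\bar\mu p+x$ with $x\in\K_p$, and \eqref{eq:eig} gives
\[
\zeta(\tfrac12)=-\bar\mu p+\bar\mu\sum_j\big(\sec(t_j/2)-1\big)\nu_j+\Psi x .
\]
The last two terms belong to $\K_p$, because $\nu_j\in\K_p^*\subset\K_p$. Hence $\mu_a(\gamma(1/2))\ge\bar\mu$, and in particular $\gamma(1/2)\in\Omega_a$. Repeated bisection and continuity give $\mu_a(\gamma(t))\ge(1-t)\mu_a(p)+t\mu_a(q)>0$. The same inequality on subsegments is the concavity.
\end{proof}

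\begin{theorem}\label{th:cube}
Let $M$ be extrinsically symmetric, and for $p\in M$ let $Q_p:=\{\exp_pv:|v|_\infty<\pi/2\}$. If $p$ minimizes $h_a$, then $\Omega_a\subset Q_p$, with equality for $a=-p$. Hence a subset of $M$ admits a height function with positive definite Hessian if and only if it is contained in some $Q_p$.
\end{theorem}
\begin{proof}
If $p$ minimizes $h_a$, then $a\in\K_p$. Join $p$ to $q\in\Omega_a$ by a minimal geodesic, so that $|t_j|\le\pi$. By \eqref{eq:hessq}, $\cos t_j\,\lng a,\nu_j\rng>0$, while $\lng a,\nu_j\rng\ge0$. So $|t_j|<\pi/2$ and $q\in Q_p$.

Now let $a=-p$, which is a height function minimized at $p$, and let $|v|_\infty<\pi/2$. By \eqref{eq:ode} and \eqref{eq:eig},
\[
\zeta(1)=\cos(\sqrt{L_v})(-p)=-p-\sum_j(1-\cos t_j)\nu_j .
\]
Here $1-\cos t_j<1$ and $S_{\nu_j}\succeq0$. To conclude that $S_{\zeta(1)}\succ0$, it suffices to prove $S_\nu\preceq I$ for $\nu=\sum_j\nu_j$.

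Put $u=\sum_jX_j$, $B=\alpha(u,\cdot)$ and $J=R(\cdot,u)u$. Then $\nu=\alpha(u,u)$, and $S_\nu=J+B^TB$ by \eqref{eq:gauss}. Since $BB^T=L_u$, Lemma~\ref{lem:Z} gives $B^TB\preceq I$. The holonomy group preserves $\alpha$, so the equation $S_{\alpha(u,u)}u=u$ remains true when $u$ is replaced by $e^{sR(y,u)}u$. Differentiating at $s=0$, we obtain
\[
S_\nu w+2B^TBw=w\qquad\text{for all }w=Jy .
\]
In particular $3B^TBw=w-Jw$. Thus $B^TB$ and $S_\nu$ preserve the image of $J$, and hence also its kernel. On the image $S_\nu=I-2B^TB$, and on the kernel $S_\nu=B^TB$. In both cases $S_\nu\preceq I$.
\end{proof}

\section{Submanifolds with convex domains of convexity}\label{sec:gen}

In this section $f:M\to\R^d$ is any immersion with property (C). We show that the cones $\K_p$ behave as they do on an extrinsically symmetric space. By Sard's theorem, $h_a$ is a Morse function for a dense set of $a$. So the open set $U:=\{p:\K_p^+\ne\emptyset\}$ is nonempty. It contains every $\Omega_a$. We start with an argument from the theory of tight immersions; compare \cite{CR}.

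\begin{lemma}\label{lem:min}
The sets $\K_p^+\subset\R^d$ are pairwise disjoint. If $p\in U$, then $\K_p=\{a:p\text{ minimizes }h_a\}$.
\end{lemma}
\begin{proof}
If $a\in\K_p^+\cap\K_q^+$ and $p\ne q$, then by (C) the function $h_a$ is strictly convex on a geodesic from $p$ to $q$. This is impossible, since both ends are critical.

Let $a\in\K_p^+$, and take $a_k\to a$ with $h_{a_k}$ Morse. The implicit function theorem gives $p_k\to p$ with $a_k\in\K^+_{p_k}$. A minimizer $q_k$ of $h_{a_k}$ also has $a_k\in\K^+_{q_k}$, so $q_k=p_k$. In the limit, $p$ minimizes $h_a$. This extends to $a\in\K_p$ by continuity, and the reverse inclusion is clear.
\end{proof}

By a partition of unity, choose a smooth normal field $\eta$ on $U$ with $S_\eta\succ0$, and put
\begin{equation}\label{eq:lambda}
\lambda(p,\xi):=\min_{X\neq0}\frac{\lng S_\xi X,X\rng}{\lng S_\eta X,X\rng}=\max\{t:\xi-t\eta(p)\in\K_p\}.
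\end{equation}
The zero set of $\lambda$ is $\B:=\{(p,\xi):p\in U,\ \xi\in\partial\K_p\}$. For $(p,\xi)\in\B$ let $E(p,\xi):=\ker S_\xi$. Let $\W\subset\B$ be the set where $\dim E$ is locally constant. It is open and dense in $\B$, because $\dim E$ is upper semicontinuous.

\begin{lemma}\label{lem:leaf}
Let $(p,\xi)\in\W$. Near $p$, the set $\Sigma=\{q:(q,\xi)\in\W\}$ is a totally geodesic submanifold with tangent spaces $E(q,\xi)$. Moreover, $c_\xi(X,X,\cdot)=0$ for all $X\in E(p,\xi)$.
\end{lemma}
\begin{proof}
Near $(p,\xi)$ the eigenvalue $\lambda$ has constant multiplicity, so it is smooth. Write tangent vectors of $NM$ as pairs $(v,\zeta)$ of horizontal and vertical parts. For $X\in E(p,\xi)$ with $\lng S_\eta X,X\rng=1$,
\begin{equation}\label{eq:dlambda}
d\lambda(v,\zeta)=c_\xi(v,X,X)+\lng\alpha(X,X),\zeta\rng .
\end{equation}
In particular $\W$ is a hypersurface of $NM$. Along the geodesic with initial velocity $X$, the first three derivatives of $h_\xi$ at $p$ are $0$, $0$ and $c_\xi(X,X,X)$. By Lemma~\ref{lem:min}, $p$ is a minimizer, so $c_\xi(X,X,X)=0$. Thus $E\times\{0\}$ is tangent to $\W$.

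The map $NM\to\R^d$, $(q,\zeta)\mapsto\zeta$, has differential $(v,\zeta)\mapsto-S_\xi v+\zeta$ at $(p,\xi)$, with kernel $E\times\{0\}$. So its restriction to $\W$ has locally constant rank, and near $p$ the set $\Sigma$ is a submanifold with tangent spaces $E(q,\xi)$. It consists of minimizers of $h_\xi$, and the Hessian of $h_\xi$ is positive definite transversally to it. By the implicit function theorem, $h_\xi$ has no other critical points near $p$.

If $q\in\Sigma$ is close to $p$, then $p,q\in\Omega_{\xi+\varepsilon\eta(p)}$ for every $\varepsilon>0$. By (C), this set contains the unique minimal geodesic from $p$ to $q$. Letting $\varepsilon\to0$, we see that $h_\xi$ is convex on that geodesic. So the geodesic consists of minimizers and lies in $\Sigma$. The same holds at every point of $\Sigma$, and hence $\Sigma$ is totally geodesic. Along a geodesic $\gamma$ of $\Sigma$ the normal field $\xi$ is constant, hence parallel, and $S_\xi\gamma'=0$. Differentiation gives $c_\xi(\gamma',\gamma',\cdot)=0$.
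\end{proof}

\begin{proposition}\label{pr:parallel}
We have $U=M$, and parallel transport preserves the cones $\K_p$ and $\K^+_p$. There is a parallel normal field on $M$ with positive definite shape operator.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:leaf} and the density of $\W$, for every $(p,\xi)\in\B$ there is some $X\in E(p,\xi)$ with $\lng S_\eta X,X\rng=1$ and $c_\xi(X,X,\cdot)=0$. Let $\xi(t)$ be parallel along a smooth curve $p(t)$ in $U$, and put $\ell(t)=\lambda(p(t),\xi(t))$. This function is locally Lipschitz. At a point $t$ where it is differentiable, choose such an $X$ for $\xi(t)-\ell(t)\eta$ and extend it by parallel transport. The function $\lng\alpha(X,X),\xi-\ell\eta\rng$ is nonnegative along the curve and vanishes at $t$. So its derivative vanishes at $t$, that is,
\[
\ell'=-\ell\,\lng\alpha(X,X),\nabla^\perp_{p'}\eta\rng .
\]
Thus $|\ell'|\le C|\ell|$ almost everywhere on compact intervals. By Gronwall's inequality the sign of $\ell$ is constant. Hence parallel transport within $U$ preserves the cones. From now on let $\eta(q)$ be the barycentre of the intersection of $\K_q^+$ with the unit ball. This field is parallel on $U$, and $S_\eta\succ0$.

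Suppose that a component $U_0$ of $U$ has a boundary point $p$, so that $p\notin U$. By parallelism, $\|\eta\|$ is constant on $U_0$, the derivative $d\eta=-S_\eta$ is bounded there, and there is $\delta>0$ such that
\begin{equation}\label{eq:delta}
q\in U_0,\quad\|a^\perp(q)-\eta(q)\|<\delta\quad\Longrightarrow\quad q\in\Omega_a .
\end{equation}
Choose $p_k\in U_0$ with $p_k\to p$ and $\eta(p_k)\to\xi\in N_pM$. Let $D$ be the closure of $\Omega_\xi$. By \eqref{eq:delta}, $p\in D$. By (C), $D$ contains the minimal geodesic between any two of its points whose distance is less than the injectivity radius.

If $p$ were interior to $D$, then $\Omega_\xi$ would be open and dense near $p$. It would contain two points $\exp_p(\pm u)$ with $u$ small, and hence $p$, which is false. So there are points $q_j\notin D$ tending to $p$. Let $r_j$ be a point of $D$ nearest to $q_j$. The first variation formula gives $\lng\exp_{r_j}^{-1}q_j,\exp_{r_j}^{-1}z\rng\le0$ for $z\in D$ near $p$. Normalizing and passing to a subsequence, we obtain a unit vector $w\in T_pM$ with
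\begin{equation}\label{eq:support}
\lng w,\exp_p^{-1}z\rng\ge0\qquad\text{for all }z\in D\text{ near }p .
\end{equation}

Put $a=\xi+w$, and take $a_k\to a$ with $h_{a_k}$ Morse. For large $k$, \eqref{eq:delta} gives $p_k\in\Omega_{a_k}$. By (C) there is a minimal geodesic $\gamma_k:[0,1]\to\Omega_{a_k}$ from $p_k$ to a minimizer of $h_{a_k}$, and it lies in $U_0$. A subsequence converges to a geodesic $\gamma$ from $p$ to a minimizer of $h_a$, along which $h_a$ is convex. The gradient of $h_a$ at $p$ is $w\neq0$, so $p$ is not a minimizer. Therefore $\lng w,\gamma'(0)\rng<0$. On the other hand, since $d\eta$ is bounded, there is $t_0>0$ such that $\|\xi-\eta(\gamma_k(t))\|<\delta$ for $t\le t_0$ and all large $k$. By \eqref{eq:delta}, $\gamma([0,t_0])\subset D$. This contradicts \eqref{eq:support}. Hence $U=M$.
\end{proof}

Fix any parallel normal field $\eta$ with $S_\eta\succ0$, use it in \eqref{eq:lambda}, and put
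\[
P:=S_\eta,\qquad \tS_\zeta:=P^{-1}S_\zeta,\qquad G:=-\eta:M\to\R^d .
\]
By \eqref{eq:ricci}, $P$ commutes with all shape operators. So $\tS_\zeta$ is symmetric, and $\lambda(p,\zeta)$ is its least eigenvalue. By Proposition~\ref{pr:parallel}, $\lambda$ is invariant under parallel transport.

We have $dG=P$, and $G$ is injective because the sets $\K_p^+$ are disjoint. Hence $G$ is an embedding. So is $f$, since by Lemma~\ref{lem:min} the point $f(p)$ determines $\K_p$, and hence $\K_p^+$ and $p$.

Suppose that $(p,\xi)\in\B$ and that $\lambda(p,\cdot)$ is differentiable at $\xi$, as it is on $\W$. Denote its gradient by $\beta=\beta(p,\xi)$. Then $\lng\beta,\eta\rng=1$, and we put $\nu=\nu(p,\xi):=\beta/\|\beta\|^2$. For nonzero $X\in E(p,\xi)$, the quotient in \eqref{eq:lambda} is a linear function that touches $\lambda(p,\cdot)$ from above at $\xi$. Therefore
\begin{equation}\label{eq:beta}
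\alpha(X,X)=\lng PX,X\rng\beta,\qquad\lng S_\nu X,X\rng=\lng PX,X\rng,\qquad X\in E(p,\xi).
\end{equation}
If $\xi$ is moved by parallel transport, then differentiability persists, and $\beta$ and $\nu$ are parallel.

\begin{lemma}\label{lem:second}
Let $(p,\xi)\in\W$. Then:
\begin{itemize}
\item[(i)] The operators $S_\xi$ and $S_\nu$ commute, $\tS_\nu=I$ on $E(p,\xi)$, and $\tS_\nu\succeq0$.
\item[(ii)] If $\lng S_\nu v,S_\xi v\rng=0$ and $\lng S_\nu v,w\rng=0$, then $c_\nu(v,v,w)=0$.
\end{itemize}
\end{lemma}
\begin{proof}
The function $\lambda(p,\cdot)$ is invariant under the normal holonomy group, so $\lng R^\perp(u,v)\xi,\beta\rng=0$. By \eqref{eq:ricci}, $[S_\xi,S_\nu]=0$. Hence $S_\nu$ and $P$ preserve $E$, and they agree on it by \eqref{eq:beta}.

Let $w\perp S_\nu v$ and $a=\xi+w$. Let $\gamma(t)=\exp_p(tv)$ and $\varphi(t)=\lambda(\gamma(t),a^\perp)$. Then $\varphi(t)>0$ exactly when $\gamma(t)\in\Omega_a$. By the invariance of $\lambda$ and \eqref{eq:ode}, $\varphi(0)=\varphi'(0)=0$ and
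\[
\varphi''(0)=-\lng S_\beta v,S_\xi v\rng-c_\beta(v,v,w)+D^2\lambda\big(\alpha(v,w),\alpha(v,w)\big),
\]
where $D^2\lambda$ is the Hessian of $\lambda(p,\cdot)$ at $\xi$. If $\varphi''(0)>0$, then $\Omega_a$ contains $\gamma(\pm t)$ for small $t>0$ but not $\gamma(0)$, contrary to (C). So $\varphi''(0)\le0$.

For $w=0$ this says that $S_\nu S_\xi\succeq0$. Hence $S_\nu\succeq0$ on $E^\perp$, which completes item (i). For item (ii), replace $w$ by $\varepsilon w$. We get $-\varepsilon c_\beta(v,v,w)+O(\varepsilon^2)\le0$ for both signs of $\varepsilon$.
\end{proof}

\section{A characterization of extrinsically symmetric spaces}\label{sec:char}

In this section we prove the main theorem. Until it is stated, we keep property (C) and the notation of Section~\ref{sec:gen}. The key point is that $\tS_\nu$ has only three possible eigenvalues. The first step below adapts the classical proof that nullity leaves are complete \cite{FerusNull,Reck}. The third compares shape operators at two points of a normal line, as is done for isoparametric submanifolds \cite{BCO}.

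\begin{proposition}\label{pr:three}
The set $\W$ is invariant under parallel transport. For $(p,\xi)\in\W$, the eigenvalues of $\tS_\nu$ belong to $\{0,\frac12,1\}$, and the eigenspace of $1$ is $E(p,\xi)$.
\end{proposition}
\begin{proof}
Take a nonempty open set $\W_0\subset\W$ on which $\dim E$ is constant. Let $\OO$ be the set of all parallel translates of its elements. It is open in $\B$, and $\nu$ is defined on it. Let $m$ be the least value of $\dim E$ on $\OO$, and let $\OO_m$ be the set where it is attained. Then $\OO_m$ is open and contained in $\W$. Fix $(p,\xi)\in\OO_m$ and put
\[
V:=E(p,\xi)\oplus\R\beta(p,\xi).
\]
Let $\Sigma$ be the component of $p$ in the totally geodesic submanifold $\{q:(q,\xi)\in\OO_m\}$.

\emph{Step 1: $\Sigma$ is complete, and $\nu(q,\xi)\in V$ for $q\in\Sigma$.}
Let $\gamma$ be the geodesic of $M$ with initial velocity $X\in E(p,\xi)\setminus\{0\}$. Let $[0,b)$ be the largest interval on which it is a geodesic of $\Sigma$. Every $z\in V^\perp$ has the form $-S_\xi v+\zeta$, with $\zeta$ normal and orthogonal to $\beta$. By \eqref{eq:dlambda} and Lemma~\ref{lem:leaf}, $(v,\zeta)$ is tangent to $\W$. So there is a curve $(p_s,\xi_s)$ in $\OO_m$ through $(p,\xi)$ with $d\xi_s/ds=z$ at $s=0$. Extend $X$ smoothly to $X_s\in E(p_s,\xi_s)$, and let $J$ be the variation field of the geodesics $\gamma_s(t)=\exp_{p_s}(tX_s)$.

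Consider the manifold of triples $(q,\zeta,Y)$ with $(q,\zeta)\in\OO_m$ and $Y\in E(q,\zeta)$. By Lemma~\ref{lem:leaf}, the geodesic flow induces a local flow on it that keeps $\zeta$ constant. The domain of a local flow is open. So for each $t<b$ the vector $\xi_s$ is normal at $\gamma_s(t)$ when $s$ is small. The Weingarten formula gives
\begin{equation}\label{eq:jac}
z^\top=-S_\xi J(t)\qquad\text{at }\gamma(t).
\end{equation}
Hence $E(\gamma(t),\xi)\perp z$ for all $z\in V^\perp$, that is, $E(\gamma(t),\xi)\subset V$. In particular $\gamma'\in V$, and so $\gamma''=\alpha(\gamma',\gamma')\in V$. By \eqref{eq:beta}, $\nu(\gamma(t),\xi)\in V$.

Suppose that $b<\infty$. The field $\xi$ is parallel on $[0,b]$, so $(\gamma(b),\xi)\in\OO$. Equation \eqref{eq:jac} holds at $b$ by continuity, so $E(\gamma(b),\xi)\subset V$. The space $V$ has dimension $m+1$ and contains the normal vector $\gamma''(b)$, which is nonzero because $P\succ0$. Hence $\dim E(\gamma(b),\xi)\le m$, and $(\gamma(b),\xi)\in\OO_m$. Since $\gamma'(b)\in E(\gamma(b),\xi)$, the geodesic continues in $\Sigma$ beyond $b$, a contradiction. The Hopf--Rinow theorem completes the step.

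\emph{Step 2: there is $q\in\Sigma$ such that}
\begin{equation}\label{eq:anti}
\nu(q,\xi)=-\nu(p,\xi),\qquad G(q)=G(p)+2\nu(p,\xi).
\end{equation}
Along $\Sigma$ the fields $\xi$ and $\nu$ are parallel. By Lemma~\ref{lem:second}, $d\nu=-S_\nu=-P=-dG$ on $T\Sigma$. Thus $G+\nu$ is constant on $\Sigma$. Moreover, $\nu$ is a local diffeomorphism from $\Sigma$ into an $m$-sphere of $V$ centred at $0$, and its differential is uniformly bounded below. Since $\Sigma$ is complete, $\nu$ is a covering map. In particular it is onto, which gives \eqref{eq:anti}.

\emph{Step 3: the eigenvalues.}
By Lemma~\ref{lem:second}, $E(p,\xi)^\perp\subset T_pM$ has a basis of vectors $Y$ with
\[
\tS_\xi Y=\kappa Y,\qquad \tS_\nu Y=\theta Y,\qquad \kappa>0,\quad\theta\ge0 .
\]
Take a curve $p_s$ with initial velocity $P^{-1}Y$, and let $\xi_s,\nu_s$ be the parallel translates of $\xi,\nu$. For small $s$ we have $(p_s,\xi_s)\in\OO_m$. By \eqref{eq:anti}, the curve $q_s=G^{-1}(G(p_s)+2\nu_s)$ is defined and smooth, and $\xi_s$ and $-\nu_s=\nu(q_s,\xi_s)$ are normal along it. At $s=0$ the derivatives of $G(q_s)$, $\xi_s$ and $-\nu_s$ in $\R^d$ are $(1-2\theta)Y$, $-\kappa Y$ and $\theta Y$.

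Suppose that $\theta\ne\frac12$. Then $Y\in T_qM$, and the Weingarten formula at $q$ gives
\[
\tS_\xi Y=\frac{\kappa}{1-2\theta}\,Y,\qquad \tS_{\nu(q,\xi)}Y=\frac{-\theta}{1-2\theta}\,Y\qquad\text{at }q .
\]
Both operators are positive semidefinite, the second by Lemma~\ref{lem:second} at $(q,\xi)$. The first equation gives $\theta<\frac12$, and then the second gives $\theta=0$. This proves the assertion about $\tS_\nu$ on $\OO_m$.

\emph{Step 4: invariance.}
Let $\xi_s$ be parallel along a curve $p_s$, with $(p_s,\xi_s)\in\OO_m$ for $0\le s<b$. By Step 3 and continuity, at $s=b$ we still have $\tS_\nu\preceq I$, and the eigenvalue $1$ has multiplicity $m$. Thus $P-S_\nu$ is positive semidefinite with a kernel of dimension $m$. By \eqref{eq:beta} this kernel contains $E(p_b,\xi_b)$. So $(p_b,\xi_b)\in\OO_m$. Being open, $\OO_m$ is therefore invariant under parallel transport. It follows that it meets $\W_0$, so $\dim E=m$ on $\W_0$ and $\OO_m=\OO$. Every point of $\W$ lies in some $\W_0$, and the proof is complete.
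\end{proof}

\begin{proposition}\label{pr:gauss}
The submanifold $\tM:=G(M)$ is extrinsically symmetric.
\end{proposition}
\begin{proof}
Since $dG=P$, the tangent and normal spaces of $\tM$ at $G(p)$ are those of $M$ at $p$. The connections also agree, because they are defined by orthogonal projection. By the Weingarten formula, the shape operators of $\tM$ are the $\tS_\zeta$. So the symmetric trilinear forms of $\tM$ are
\[
\tilde c_\zeta(u,v,w)=\lng(\nabla_{P^{-1}u}\tS_\zeta)v,w\rng ,
\]
where $\zeta$ is extended by parallel transport. We must show that they all vanish.

Let $(p,\xi)\in\W$, and let $E_0,E_{1/2},E_1$ be the eigenspaces of $\tS_\nu$. They are invariant under $P$. By Proposition~\ref{pr:three}, the eigenvalues are constant under parallel transport. Hence $\tilde c_\nu$ vanishes whenever two of its arguments lie in the same eigenspace. It remains to consider $X\in E_1$, $Y\in E_0$ and $Z\in E_{1/2}$. For $v\in E_1\oplus E_0$ we have $S_\nu v\in E_1=\ker S_\xi$, so item (ii) of Lemma~\ref{lem:second} gives $c_\nu(v,v,Z)=0$. Polarizing, and using $S_\nu=P\tS_\nu$ and $\tS_\nu Y=0$, we get
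\[
0=c_\nu(X,Y,Z)=\lng P(\nabla_X\tS_\nu)Y,Z\rng=\tilde c_\nu(PX,Y,PZ).
\]
Therefore $\tilde c_\nu=0$.

Finally, let $\zeta\in N_pM$ be orthogonal to all the vectors $\nu(p,\xi)$ with $(p,\xi)\in\W$. As $\W$ is dense and invariant under parallel transport, these $\xi$ are dense in $\partial\K_p$. So the points $x=\xi+t\eta$ are dense in $N_pM$. At such a point the concave function $\lambda(p,\cdot)$ has gradient $\beta(p,\xi)\perp\zeta$, whence $\lambda(p,x\pm\zeta)\le\lambda(p,x)$. By continuity this holds for all $x$, and so $\lambda(p,\pm\zeta)=0$. The same is then true of every parallel translate of $\zeta$. Thus $\tS_\zeta$ vanishes along every curve, and $\tilde c_\zeta=0$. The result follows from Proposition~\ref{pr:known}.
\end{proof}

\begin{theorem}\label{th:main}
Let $f:M\to\R^d$ be a smooth immersion of a compact connected manifold of positive dimension without boundary. The following statements are equivalent:
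\begin{itemize}
\item[(i)] For every $a\in\R^d$, any two points of $\Omega_a$ are joined by a minimal geodesic contained in $\Omega_a$.
\item[(ii)] For every $a\in\R^d$, any two points of $\Omega_a$ are joined by exactly one minimal geodesic, and it is contained in $\Omega_a$.
\item[(iii)] The map $f$ is an embedding and, up to translation, its image is a product in which each factor is an extrinsically symmetric space or a centrally symmetric oval.
\end{itemize}
In particular, a submanifold of a round sphere satisfies (i) if and only if it is extrinsically symmetric.
\end{theorem}
\begin{proof}
In a product, $\Omega_a$ is the product of the corresponding sets of the factors, and a geodesic is minimal exactly when its components are. Every factor has some nonempty domain of convexity. So each of (i) and (ii) holds for a product if and only if it holds for all the factors.

Next consider an oval. For a nonzero $a$ in its plane, $\Omega_a$ and $\Omega_{-a}$ are the two open arcs between the points where the tangent is orthogonal to $a$. So each of (i) and (ii) holds if and only if all these arcs have half the total length. If $\rho(\theta)$ is the radius of curvature as a function of the normal angle, this says that $\int_\theta^{\theta+\pi}\rho$ is constant. Equivalently $\rho(\theta+\pi)=\rho(\theta)$, which means that the oval is centrally symmetric.

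These remarks and Theorem~\ref{th:concave} show that (iii) implies (ii), and clearly (ii) implies (i). Assume (i). We have seen that $f$ is an embedding. By Propositions~\ref{pr:gauss} and~\ref{pr:known}, $\tM$ is a translate of a product of irreducible factors $\tM_i\subset V_i$. The position vector of $\tM_i$ is a normal field of $\tM$, whose shape operator is minus the projection onto $T\tM_i$. So $P$ commutes with these projections. The differential of $f\circ G^{-1}$ is $P^{-1}$, and it maps $T\tM_i$ into itself. Hence, up to translation, $f\circ G^{-1}$ is a product of embeddings $\tM_i\to V_i$.

Each of these embeddings has property (C). Minus the position vector of $\tM_i$ is a parallel normal field for it with positive definite shape operator, and can serve as $\eta$. We may therefore assume that $\tM$ is a single irreducible factor and that $V_1=\R^d$.

Since $S_\zeta=P\tS_\zeta$ and $\tilde c_\zeta=0$, we have
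\begin{equation}\label{eq:cubic}
c_\zeta(u,v,w)=c_\eta(u,\tS_\zeta v,w).
\end{equation}
If $c_\eta$ vanishes everywhere, then $\nabla\alpha=0$ and $f(M)$ is extrinsically symmetric. Suppose that $c_\eta\ne0$ at some $p$, and let $Z=\{u:c_\eta(u,\cdot,\cdot)=0\}\neq T_pM$. The left side of \eqref{eq:cubic} is symmetric, so $\tS_\zeta$ may be moved from any argument of $c_\eta$ to any other. Hence $Z$ and $Z^\perp$ are invariant under all $\tS_\zeta$, and
\[
c_\eta(\tS_\zeta\tS_\xi u,v,w)=c_\eta(u,\tS_\zeta v,\tS_\xi w)=c_\eta(\tS_\xi\tS_\zeta u,v,w).
\]
Thus the commutators $[\tS_\zeta,\tS_\xi]$ take values in $Z$, and so they vanish on $Z^\perp\neq\{0\}$. The operators $\tS_\zeta$ therefore have a common eigenvector. By Lemma~\ref{lem:sphere}, $\tM$ is a round hypersphere. So $f(M)$ is a hypersurface whose Gauss map is a diffeomorphism.

Now $\W$ is the zero section, and $\nu$ is a multiple of $\eta$. By item (ii) of Lemma~\ref{lem:second}, $c_\eta(v,v,w)=0$ whenever $w\perp Pv$. So the odd function $v\mapsto c_\eta(v,v,v)$ is locally constant on the ellipsoid $\lng Pv,v\rng=1$. If $\dim M\ge2$, the ellipsoid is connected, and $c_\eta=0$ at $p$, a contradiction. Hence $f(M)$ is an oval, and it is centrally symmetric by the second paragraph. This proves (iii).

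If a product lies in a round sphere, then its oval factors are circles. This gives the last assertion.
\end{proof}

\section{Quadratic functions on spheres and Grassmannians}\label{sec:quad}

In this section we apply the results to the examples of the introduction. Matrices carry the trace inner product. Let $1\le k<n$. Identify a $k$-dimensional subspace $V\subset\R^n$ with the orthogonal projection $\Pi$ onto it. The resulting Grassmannian is extrinsically symmetric in the space of symmetric matrices, the reflection at $\Pi$ being conjugation by $2\Pi-I$. For a symmetric matrix $A$, let $A_V$ denote its compression to $V$.

\begin{corollary}\label{cor:grass}
The Hessian of the block Rayleigh quotient $\tr(A\Pi)$ is positive definite exactly where
\[
\mu_A(V)=\lambda_{\min}(A_{V^\perp})-\lambda_{\max}(A_V)>0 .
\]
This set of subspaces is geodesically convex, and $\mu_A$ is concave on it. In particular, if $\mu_A\ge c>0$ on a family of subspaces, then $\mu_A\ge c$ on its geodesic convex hull.
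\end{corollary}
\begin{proof}
With respect to $V\oplus V^\perp$, a tangent vector $v$ has zero diagonal blocks and off-diagonal blocks $Z^T$ and $Z$. We have $\|v\|^2=2\|Z\|^2$ and $\alpha(v,v)=2\diag(-Z^TZ,ZZ^T)$. This gives the stated formula for the least eigenvalue of the Hessian, and Theorem~\ref{th:concave} applies.
\end{proof}

For a minimal geodesic of the Grassmannian, the numbers $|t_j|$ are twice the principal angles between its ends. So the inclusion in Theorem~\ref{th:cube} extends to all extrinsically symmetric spaces the bound $\pi/4$ in the $\tan2\theta$ theorem of Davis and Kahan \cite{DK}. For $k=1$ it explains why the two cones studied in \cite{FN} behave so differently. Let $\mathbb S$ be the unit sphere of $\R^n$ and $\mathcal L=\{x:x_1\ge(x_2^2+\dots+x_n^2)^{1/2}\}$ the Lorentz cone.

\begin{corollary}
Let $K\subset\R^n$, $n\ge2$, be a pointed closed convex cone with nonempty interior. Some nonconstant function $\lng Ax,x\rng$ is spherically convex on $\inte(K)\cap\mathbb S$ if and only if $K$ is contained in an orthogonal image of $\mathcal L$.
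\end{corollary}
\begin{proof}
Up to a constant factor in the metric, $x\mapsto xx^T$ is a local isometry of $\mathbb S$ onto the Grassmannian of lines. The preimage of a set $Q_p$ is the part of $\mathbb S$ inside two opposite open Lorentz cones. By Theorem~\ref{th:cube}, it remains to show that a nonconstant $h_a$ whose Hessian is positive semidefinite on an open set has positive definite Hessian there.

Suppose that $S_{a^\perp}X=0$ with $X\neq0$ at a point of that set, and let $\nu=\alpha(X,X)$. By \eqref{eq:gauss} and the positive curvature, $S_\nu\succ0$. Along the geodesic with initial velocity $v$, with $\nu$ parallel, $\lng a^\perp,\nu\rng$ has a local minimum at $0$. By \eqref{eq:ode}, $\lng S_\nu v,a^\top\rng=0$ and $\lng S_\nu v,S_{a^\perp}v\rng\le0$ for all $v$. The two operators commute by Lemma~\ref{lem:Z}, so $a^\top=0$ and $S_{a^\perp}=0$. Then \eqref{eq:ode} gives $a^\top=0$ along every geodesic from the point, and $h_a$ is constant.
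\end{proof}

\begin{remark}
The group $SO(n)\subset\R^{n\times n}$ is extrinsically symmetric, the reflection at $I$ being transposition. Theorem~\ref{th:concave}, applied to the Procrustes function $-\tr(A^TX)$, shows that for every $A\in\R^{n\times n}$ the set of $X\in SO(n)$ for which the two smallest eigenvalues of $A^TX+X^TA$ have positive sum is geodesically convex.
\end{remark}

\begin{remark}
Consider the Stiefel manifold $\{X\in\R^{n\times k}:X^TX=I\}$ with $2\le k<n$. The reflection at $\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$ is $\left[\begin{smallmatrix}Y\\Z\end{smallmatrix}\right]\mapsto\left[\begin{smallmatrix}Y^T\\-Z\end{smallmatrix}\right]$. It sends the frame $(e^2,\dots,e^{k+1})$ of canonical unit vectors to a matrix with a zero column. Similarly, on a manifold of isospectral symmetric matrices with at least three distinct eigenvalues, the reflections do not preserve the trace of the cube. Both manifolds lie in spheres. By Theorem~\ref{th:main}, each of them has a height function whose domain of convexity is not geodesically convex in the induced metric.
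\end{remark}

\section{Final remarks}\label{sec:fin}

Theorem~\ref{th:main} concerns compact submanifolds and their induced metrics. It would be interesting to have the corresponding list for complete noncompact submanifolds, where height functions need not have minimizers and Lemma~\ref{lem:min} is not available. One may also separate the metric from the embedding, and ask which finite-dimensional spaces of functions on a Riemannian manifold have only convex domains of convexity. The present results do not describe the domains of the non-homogeneous quadratic functions of \cite{BN}.

\end{document}
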